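# Bounded Forward Contracts and the Set of Radner Equilibria with Identical Logarithmic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a bound on forward contracts does to a finite Radner economy with a contract for every contingency, when all agents have the same logarithmic expected utility. Let every long or short position be limited to $\kappa$ times the aggregate wealth of its contingency. Let $k$ be the largest integer smaller than $1/\kappa$, and let there be more than $2k$ agents. For $\kappa\ge 1/2$ the equilibrium is unique. For $\kappa<1/2$ the equilibrium set has dimension at most $k-1$. With suitable endowments, probabilities and time preference, it is homeomorphic to any prescribed nonempty compact polyhedron of $\mathbb R^{k-1}$. For fixed rational $\kappa$, an exact equilibrium can be computed in polynomial time if $\kappa\ge1/3$, and the problem is PPAD-complete if $\kappa<1/3$.

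**Keywords** Radner equilibrium; Position limits; Uniqueness; Variational inequality; PPAD

## 1 Introduction

In [14], Radner obtained an equilibrium for a sequence of markets by bounding forward trades a priori. Hart [7] showed that, in incomplete markets, existence may fail without such a bound. When there is a contract for every contingency no bound is needed, since the equilibrium allocations are the Arrow–Debreu ones [1].

Milasi and Scopelliti [12] study this complete setting through a stochastic quasi-variational inequality. They confine each position to an interval $[-R,R]$, where $R$ is any number larger than the aggregate endowment of the commodity that the contract delivers, and they regard this as no loss of generality. After proving existence for the bounded model, they turn to uniqueness and computation.

However, a contract that delivers one commodity has to finance the purchase of all of them, so such a bound can be active. We ask what it then does to the set of equilibria. We take the case in which one would expect the least: all agents have the same logarithmic utility and the same beliefs. Without the bound there is a representative agent, and the equilibrium is given by a formula.

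Let $R$ be a fixed multiple $K>1$ of the aggregate endowment of commodity 1, and let $\alpha_1$ be the expenditure share of that commodity. The answer depends on $\kappa=\alpha_1K$ only through the integer $k=\lceil1/\kappa\rceil-1$. For economies with more than $2k$ agents it is as follows.

| Bound | Equilibrium set | Exact computation ($\kappa$ fixed, rational) |
|---|---|---|
| $\kappa\ge1$ | one point, the Arrow–Debreu equilibrium | closed formula |
| $\frac12\le\kappa<1$ | one point, possibly inefficient | polynomial time |
| $\frac13\le\kappa<\frac12$ | dimension at most 1; every nonempty compact polyhedron of $\mathbb R$ occurs | polynomial time |
| $\frac1{k+1}\le\kappa<\frac1k$, $k\ge3$ | dimension at most $k-1$; every nonempty compact polyhedron of $\mathbb R^{k-1}$ occurs | PPAD-complete |

Polyhedra are finite unions of polytopes, and they occur up to homeomorphism. The common probabilities and time preference are part of the economies that we construct. The hardness result concerns exact equilibria.

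The number $k$ appears for the following reason. A limit on sales preserves gross substitutability, and a limit on purchases does not. With identical preferences, only the $k$ richest agents can reach the limit on purchases, and their relative wealth determines the equilibrium.

The closest earlier work known to us is by Basak, Cass, Licari and Pavlova [3]. In a log-linear economy with two households, they show that a constraint on stock holdings adds inefficient equilibria to the efficient one. They find a continuum when markets are also incomplete. Hens, Schmedders and Voss [8] obtain several equilibria with Cobb–Douglas agents in incomplete markets, and Jalota et al. [9] obtain nonconvex price sets in Fisher markets with individual linear constraints. Mas-Colell [10] realizes arbitrary compact sets of equilibrium prices, with preferences built for the purpose. See [17] for a survey on uniqueness.

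On the computational side, unconstrained Cobb–Douglas markets reduce to linear algebra [5], whereas the PPAD-hardness results of [4] use heterogeneous utilities with income effects strong enough to make demand non-monotone. In our economies the preferences are identical and homothetic, and everything is produced by one uniform bound. To our knowledge, neither the dimension bound, nor its sharpness, nor the thresholds $1/2$ and $1/3$ have appeared before.

We borrow several ideas. Our unknowns are Negishi weights [13], and Proposition 4 adapts the classical uniqueness argument for gross substitutes [2]. Letting traders simulate gates is standard in hardness proofs, as in [4]. The threshold $1/3$ rests on the gap between one and two dimensions for piecewise linear fixed points, due to Mehta [11]. Nested bisection for nonexpansive maps is used in [16].

Section 2 presents the model, and Section 3 reduces it to a piecewise linear system. Section 4 proves existence, the dimension bound and uniqueness. Section 5 constructs economies with a prescribed equilibrium set. Section 6 deals with computation.

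## 2 Set up of the Model

We use the model of [12]. There are finite sets of agents $\mathcal I$, with $|\mathcal I|=I\geq2$, and of commodities $\mathcal H$. A finite event tree with horizon $T\ge1$ has root $0$ and set of future nodes $\mathcal S$. We write $\mathcal S_0=\{0\}\cup\mathcal S$. Agent $i$ has endowment $e_{is}\in\mathbb R^{\mathcal H}_{++}$ at node $s$, and $E_s=\sum_ie_{is}$.

A spot market with prices $p_s$ opens at each node. At the root, agent $i$ also buys $z_{is}$ units of commodity 1, to be delivered at $s\in\mathcal S$, at the unit price $q_s$. Her budget set $M_i(p,q)$ consists of the pairs $(x_i,z_i)$ with $x_i\ge0$ and

$$
\langle p_0,x_{i0}-e_{i0}\rangle+\langle q,z_i\rangle\le0,\qquad
\langle p_s,x_{is}-e_{is}\rangle\le p^1_sz_{is},\qquad |z_{is}|\le R_s\qquad(s\in\mathcal S).
$$

**Definition 1.** An *equilibrium* is a vector $(x,z,p,q)$, with $p,q\ge0$, such that each $(x_i,z_i)$ maximizes the utility of agent $i$ on $M_i(p,q)$, $\sum_ix_{is}\le E_s$ for all $s\in\mathcal S_0$, and $\sum_iz_{is}=0$ for all $s\in\mathcal S$.

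The following assumptions hold throughout.

**Assumptions L**

**(L.1)** Every agent has the utility
$$\mathcal U(x)=\sum_{s\in\mathcal S_0}\lambda_s\sum_{h\in\mathcal H}\alpha_h\log x^h_s,$$
with $\lambda_s>0$, $\alpha_h>0$ and $\sum_h\alpha_h=1$. The weight $\lambda_s$ is a discount factor times the probability of $s$.

**(L.2)** $R_s=KE^1_s$ for all $s\in\mathcal S$, with $K>1$.

**(L.3)** $I>2k$, where $\kappa:=\alpha_1K$ and $k:=\lceil1/\kappa\rceil-1$.

Assumption (L.2) respects the requirement $R_s>E^1_s$ of [12]. As soon as there are two commodities, every $\kappa>0$ is possible. Assumption (L.3) excludes the case in which all agents are at a limit in the same contract, so that nobody determines its price.

## 3 Wealth shares formulation: preliminary notions

We write $a^+=\max\{a,0\}$ and $|m|=\sum_im_i$. We denote by $[a]$ the projection of $a$ on $[-\kappa,\kappa]$. We set

$$
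w_{is}:=\sum_h\alpha_h\frac{e^h_{is}}{E^h_s},\qquad \Lambda:=\sum_{s\in\mathcal S_0}\lambda_s,\qquad \zeta:=\frac{\lambda_0}{\Lambda}\min_iw_{i0}.
$$

The *shares* $w_{is}$ are positive and sum to one at each node. Any such family arises from the endowments $e_{is}=w_{is}E_s$.

For $m\in\mathbb R^I_{++}$ and $s\in\mathcal S$, consider the equation in $\phi>0$

$$
\sum_i\Big[\frac{m_i}{\phi}-w_{is}\Big]=0.\tag{1}
$$

At a solution, agent $i$ is *capped* at $s$ if $m_i/\phi-w_{is}\ge\kappa$. She is *floored* if $m_i/\phi-w_{is}\le-\kappa$, and *free* otherwise. Let $\operatorname{cap}(m)$ be the set of agents who are capped at some node.

**Proposition 1.**

*(i) Equation (1) has a unique solution $\phi_s(m)$, and some agent is free at $s$. The function $\phi_s$ is continuous, piecewise linear, nondecreasing and positively homogeneous.*

*(ii) If $i\in\operatorname{cap}(m)$, then at most $k$ agents $j$, including $i$, have $m_j\ge m_i$. Hence $\operatorname{cap}(m)\subseteq J$ whenever $J$ is a set of $k$ richest agents, with ties broken in any way.*

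*Proof.* The left side of (1) is continuous and nonincreasing in $\phi$. It is positive for small $\phi$ and negative for large $\phi$. At a solution, the numbers $c_j=w_{js}+[m_j/\phi-w_{js}]$ are positive and sum to one, so at most $k$ of them exceed $\kappa$. Likewise, at most $k$ shares exceed $\kappa$.

If $i$ is capped and $m_j\ge m_i$, then $c_j\ge\min\{m_j/\phi,\,w_{js}+\kappa\}>\kappa$. This gives (ii). A floored agent has $w_{is}>\kappa$, so by (L.3) some agent is free. Thus the left side of (1) is strictly decreasing near each solution, and the solution is unique.

Monotonicity and homogeneity are read from (1), and together they imply continuity. Multiplied by $\phi$, equation (1) is piecewise linear in $(m,\phi)$. □

We put $\phi_0(m):=|m|$ and define

$$
t_{is}(m):=\phi_s\Big[\frac{m_i}{\phi_s}-w_{is}\Big],\qquad
F_i(m):=\lambda_0(m_i-w_{i0}\phi_0)+\sum_{s\in\mathcal S}\lambda_st_{is}(m),
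$$

$$
Z:=\{m\in\mathbb R^I_{++}:\ |m|=1,\ F(m)=0\}.
$$

The map $F$ is positively homogeneous. From (1) and from $t_{is}<m_i$ we get

$$
\sum_iF_i(m)=0,\qquad F_i(m)<\Lambda\,(m_i-\zeta|m|).\tag{2}
$$

**Proposition 2.** *With the normalization $\langle p_s,E_s\rangle=1$, the equilibria correspond one-to-one to the points $m\in Z$ through*

$$
p^h_s=\frac{\alpha_h}{E^h_s},\quad q_s=\frac{\lambda_s}{\lambda_0}p^1_s\phi_s,\quad p^1_sz_{is}=\Big[\frac{m_i}{\phi_s}-w_{is}\Big],\quad x_{i0}=m_iE_0,\quad x_{is}=(w_{is}+p^1_sz_{is})E_s .
$$

*Proof.* At an equilibrium, spot prices and consumptions are positive and all budget constraints bind. Summing the budgets shows that the spot markets clear exactly. Each agent spends the fraction $\alpha_h$ of her expenditure on commodity $h$. Hence $p^h_s=\alpha_h/E^h_s$, every $x_{is}$ is proportional to $E_s$, and $\langle p_s,e_{is}\rangle=w_{is}$.

Put $y_{is}=p^1_sz_{is}$, so that the bound reads $|y_{is}|\le\kappa$. Define $m_i$ and $\phi_s$ by the formulas for $x_{i0}$ and $q_s$. We have $\phi_s>0$, since otherwise every agent would choose $y_{is}=\kappa$. Agent $i$ maximizes $\lambda_0\log m_i+\sum_{\mathcal S}\lambda_s\log(w_{is}+y_{is})$ subject to

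$$
\lambda_0(m_i-w_{i0})+\sum_{s\in\mathcal S}\lambda_s\phi_sy_{is}\le0,\qquad|y_{is}|\le\kappa .
$$

This problem is concave, and its budget multiplier is $1/m_i$. Its optimality conditions are $y_{is}=[m_i/\phi_s-w_{is}]$ and equality in the budget. The forward markets clear if and only if (1) holds, and the market at the root clears if and only if $|m|=1$. All these conditions are also sufficient. □

From now on we identify the equilibrium set with $Z$. We shall need the following known result.

**Theorem 1** (See [6] and [11], Theorem 14 of the arXiv version). *Consider a map of $[0,1]^d$ into itself, given by a circuit with rational constants and the operations $+$, $\max$ and multiplication by a rational constant. Finding an exact fixed point is in PPAD, even when $d$ is part of the input. It is PPAD-hard for every fixed $d\ge2$.*

## 4 A variational formulation

Let $\Sigma:=\{m:\ |m|=1,\ m_i\ge\zeta\ \ \forall i\}$. By (2), $Z\subseteq\Sigma$.

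**Proposition 3.** *Let $G:\Sigma\to\mathbb R^I$ be continuous, with $\sum_iG_i=0$ and with $G_i(m)<0$ whenever $m_i=\zeta$. Then $G$ has a zero.*

*Proof.* Since $\Sigma$ is nonempty, compact and convex, there is $\bar m\in\Sigma$ with

$$
\langle G(\bar m),m-\bar m\rangle\ge0\qquad\forall m\in\Sigma .
$$

Thus there is a number $a$ with $G_i(\bar m)\ge a$ for all $i$, and with equality when $\bar m_i>\zeta$. If some $\bar m_i$ were equal to $\zeta$, then $a<0$ and all components of $G(\bar m)$ would be negative, which is impossible. So all components equal $a$, and $a=0$. □

We now keep the prices $\phi_s(m)$ but ignore the limit on purchases:

$$
\hat F_i(m):=\lambda_0(m_i-w_{i0}|m|)+\sum_{s\in\mathcal S}\lambda_s\max\{m_i-w_{is}\phi_s(m),\,-\kappa\phi_s(m)\}.
$$

One has $F_i\le\hat F_i$, with equality if $i\notin\operatorname{cap}(m)$.

**Proposition 4.**

*(i) If $m\ge m'$ and $m_i=m'_i$, then $\hat F_i(m)\le\hat F_i(m')-\lambda_0w_{i0}(|m|-|m'|)$.*

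*(ii) Let $\bar m\in\mathbb R^I_{++}$, with $|\bar m|=1$, and let $\eta\ge0$. If $\hat F_i(\bar m)\le\eta\lambda_0w_{i0}$ for all $i$, then $\|m-\bar m\|_1\le2\eta$ for all $m\in Z$.*

*Proof.* Part (i) holds because each $\phi_s$ is nondecreasing. For (ii), let $t=\max_j\bar m_j/m_j$, attained at $i$. By (i),

$$
0=F_i(tm)\le\hat F_i(tm)\le\lambda_0w_{i0}\,(\eta-t+1).
$$

Hence $(1+\eta)m\ge\bar m$, and $\|m-\bar m\|_1=2\sum_j(\bar m_j-m_j)^+\le2\eta$. □

Without bounds, the same computation as in Proposition 2 gives $\phi_s=1$ and the Arrow–Debreu equilibrium $m^*_i=\Lambda^{-1}\sum_{\mathcal S_0}\lambda_sw_{is}$.

**Theorem 2.** *The set $Z$ is a nonempty compact polyhedron. If*

$$
|m^*_i-w_{is}|\le\kappa\qquad\forall i\in\mathcal I,\ s\in\mathcal S,\tag{3}
$$

*then $Z=\{m^*\}$. Otherwise no equilibrium is Pareto optimal. For a given $\kappa$, condition (3) holds in all economies if and only if $\kappa\ge1$.*

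*Proof.* The first statement follows from (2), Proposition 3 and the piecewise linearity of $F$. Under (3) one has $\phi_s(m^*)=1$ and $\hat F(m^*)=0$, so Proposition 4(ii) applies with $\eta=0$.

If an equilibrium is Pareto optimal, equality of the marginal rates of substitution gives $x_{is}=m_iE_s$ for all $i$ and $s$. Looking at a free agent, we get $\phi_s=1$. The budgets then give $m=m^*$, and (3) holds.

Finally, (3) is obvious for $\kappa\ge1$. For $\kappa<1$ it fails when an agent owns almost everything at a node of small weight and almost nothing elsewhere. □

Thus a bound that is compatible with the efficient equilibrium creates no other equilibrium, in contrast with the constraint on stocks in [3].

**Theorem 3.** *Let $k\ge1$. Every point of $Z$ has a neighborhood in $Z$ that embeds in $\mathbb R^{k-1}$. In particular, $\dim Z\le k-1$. If $k=1$, the equilibrium is unique.*

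*Proof.* For $|J|=k$, put $Z_J=\{m\in Z:\operatorname{cap}(m)\subseteq J\}$. These sets are open in $Z$, and they cover $Z$ by Proposition 1.

**Claim 1** *The map $m\mapsto m_J/|m_J|$ is injective on $Z_J$.*

Rescale two points $m,m'$ of $Z_J$ so that $m_J=m'_J$. Suppose that $t=\max_jm'_j/m_j>1$. This maximum is attained at some $i\notin J$. Since $tm\ge m'$ and $tm\ne m'$, Proposition 4(i) gives

$$
0=\hat F_i(tm)<\hat F_i(m')=0,
$$

a contradiction. So $m'\le m$, and $m=m'$ by symmetry. Restricting the map to a compact neighborhood gives the embedding.

**Claim 2** *If $k=1$, then $Z$ is a single point.*

Let $m\ne m'$ be in $Z$. By Claim 1, $\operatorname{cap}(m)=\{i\}$ and $\operatorname{cap}(m')=\{j\}$ with $i\ne j$. By Proposition 1(ii), $i$ is the only richest agent in $m$, and $j$ is the only richest agent in $m'$.

The componentwise minimum $\min\{m,tm'\}$ equals $tm'$ for small $t$ and $m$ for large $t$. So, for some $t$, its largest coordinate is attained twice. Call this vector $m''$. Then $\operatorname{cap}(m'')=\emptyset$, and $m''$ differs from both $m$ and $tm'$.

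Each coordinate $m''_g$ equals $m_g$ or $tm'_g$. In the first case, Proposition 4(i) gives $F_g(m'')=\hat F_g(m'')>\hat F_g(m)\ge0$. The second case is the same, with $tm'$ in place of $m$. So all components of $F(m'')$ are positive, which contradicts (2). □

## 5 Economies with a prescribed equilibrium set

In this section we show that Theorem 3 is sharp. A *circuit* in $d$ variables is a list of affine functions $L_1,\dots,L_N,L'_1,\dots,L'_d$, with $N\ge1$. For $y\in\mathbb R^d$ it computes

$$
a_r=L_r(y,a_1,\dots,a_{r-1})^+\quad(1\le r\le N),\qquad f_j(y)=L'_j(y,a)^+-\big(L'_j(y,a)-1\big)^+ .
$$

Thus $f$ takes values in $[0,1]^d$. Since $\max\{a,b\}=a+(b-a)^+$, the maps of Theorem 1 can be put in this form in polynomial time.

**Theorem 4.** *Let $\alpha$ and $K$ be given, with $\kappa<1/2$. Let $f$ be computed by a circuit in $d=k-1$ variables. There are $\varepsilon>0$ and an economy satisfying Assumptions L, with $T=1$ and constant aggregate endowment, such that*

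$$
m\longmapsto\Big(\frac{m_j-m_k}{\varepsilon}\Big)_{j=1,\dots,d}
$$

*is a bijection from $Z$ onto the set of fixed points of $f$. For fixed rational $\kappa$ and rational circuits, the economy is constructed in polynomial time.*

*Proof.* There are $k$ *large* agents $1,\dots,k$. There are also $n=N+2d+1\ge4$ *small* agents, called $g_0,\dots,g_N$ and $g'_j,g''_j$ for $1\le j\le d$. So (L.3) holds. The binding limits on purchases will make the budgets of the large agents almost insensitive to their relative wealth. The small agents will evaluate $f$, and their output will decide that relative wealth.

Fix $0<\mu<\min\{\kappa/(4k),\,1-k\kappa\}$, and put $c=(1-\mu)/k>\kappa$. Let $\bar m$ give $c$ to each large agent and $\mu/n$ to each small one.

We use small positive constants $\sigma,\tau,\eta,\delta,\varepsilon_0$, chosen in this order. They depend only on $\kappa$, and they can be taken rational, as can $\mu$. Let $W$ be $2$ plus the sum of the absolute values of all coefficients of the circuit, and set

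$$
\varepsilon=\frac{\varepsilon_0}{n^2W},\qquad \varepsilon_*=\varepsilon^{N+2}.
$$

**Trading nodes.** A *type* consists of a weight $\theta$, a number $v>0$, and integers $u\ge l\ge0$ with $u+l=k-1$. We use the following types, where $\vartheta=3\mu/(6\kappa-\mu)$.

| | $\theta$ | $u-l$ | $v$ |
|---|---|---|---|
| $k$ even | $1$ | $1$ | $\mu(1+\kappa/8)$ |
| $k$ odd, first type | $1-\vartheta$ | $0$ | $\mu/4$ |
| $k$ odd, second type | $\vartheta$ | $2$ | $3\kappa/2$ |

For each type, put

$$
\rho=1+l\sigma-u\delta,\qquad b=\frac{c-\delta}{\rho},\qquad C=\frac{c+\mu}{\rho}.
$$

Create one node for each way of dividing the large agents into $u$ *buyers*, $l$ *sellers* and one *pivot* $o$. Split the weight $\theta$ equally among these nodes. The shares are:

- $b-\kappa$ for each buyer;
- $(c+\sigma)/\rho+\kappa$ for each seller;
- $w_o=C+(u-l)\kappa-v$ for the pivot;
- $v/n$ for each small agent.

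They sum to one. With sums taken over the types, define

$$
\nu=\frac1k\sum\frac\theta C\Big(\frac{k(u-l)\kappa}{k-1}-v\Big),\qquad
\omega=\frac{k-1}k\sum\frac{\theta v}C,\qquad
\bar v=\sum\theta\rho v .
$$

For small $\sigma$, the following inequalities hold with margins that are uniform in $\delta\in[0,\sigma]$:

$$
\begin{gathered}
b>\kappa,\qquad w_o>\kappa,\qquad -\kappa<\frac c\rho-w_o<0,\\
\nu>0,\qquad 0<\omega<\frac\kappa2,\qquad \frac\mu4<\mu-\frac{\bar v-\mu}\nu<2\mu .
\end{gathered}\tag{4}
$$

By continuity it is enough to check them at $\sigma=\delta=0$, where $1<kC<2$. There $w_o-c$ equals $\kappa-\mu\kappa/8$, $3\mu/4$ and $\kappa/2+\mu$ in the three rows, and $\omega<2k\mu$. For $k$ even, $\nu\ge\kappa/4$ and $\bar v-\mu=\mu\kappa/8$. For $k$ odd, $\bar v=\mu$, and $\nu>0$ because $2\vartheta\kappa>\mu$.

**Gate nodes and the root.** Put $\lambda_0=\nu-\tau+\varepsilon_*$. Create for each small agent $g$ a node, also called $g$, of weight $\tau/n$. Then $\Lambda=1+\nu+\varepsilon_*$. Define

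$$
\beta=\frac{\omega(1-\kappa-\mu/n)}{\Lambda-\omega/n}\in(0,\omega),\qquad \kappa'=\kappa+\frac{\mu-\beta}n,
$$

so that $\Lambda\beta=\omega(1-\kappa')$. At node $g$, agent $g$ has the share $\kappa'+\beta/n=\kappa+\mu/n$. Every other small agent has $\beta/n$, and the large agents divide the rest equally. We note that

$$
0<\kappa'+\beta-\mu<3\kappa/2.\tag{5}
$$

At the root, the small agents divide equally the total share

$$
\mu-\frac{\bar v-\mu+\tau(\kappa'+\beta-\mu)}{\lambda_0},\tag{6}
$$

and the large agents divide the rest equally. For small $\tau$, one has $\lambda_0\ge\nu/2$, and by (4) the number (6) lies in $(\mu/4,2\mu)$. We also set

$$
\gamma=\frac{\tau(1-\kappa')}n,\qquad \Gamma=\Lambda\Big(1-\frac\mu n\Big)-\gamma\ge\frac12 .
$$

We call the economy obtained so far the *base economy*.

**Encoding the circuit.** We define linear forms in the prices $(\phi_s)_{s\in\mathcal S_0}$, reading constant terms as multiples of $\phi_0$. Let $A_j=k\sum\lambda_sC_s\phi_s$, where the sum is over the trading nodes with pivot $j$. For $j\le d$ and $1\le r\le N$, put

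$$
\tilde y_j=\frac{A_j-A_k}\varepsilon,\qquad \tilde a_r=\frac{\phi_{g_r}-\phi_0}{\varepsilon^{r+1}},\qquad O_j=\phi_{g'_j}-\phi_{g''_j},\qquad O_k=0 .
$$

For the small agents, let

$$
P_{g_r}=\Gamma\varepsilon^{r+1}L_r(\tilde y,\tilde a_1,\dots,\tilde a_{r-1}),\qquad
P_{g'_j}=\Gamma\varepsilon_*L'_j(\tilde y,\tilde a),\qquad
P_{g''_j}=P_{g'_j}-\Gamma\varepsilon_*,\tag{7}
$$

and let $P_{g_0}$ be minus the sum of these forms. For the large agents, let

$$
P_i=-\varepsilon\Big(O_i-\frac1k\sum_{j=1}^kO_j\Big).
$$

Writing $P_i=\sum_sP_{is}\phi_s$, we obtain the final economy by replacing each share $w_{is}$ with $w_{is}-P_{is}/\lambda_s$.

This change preserves the total share of the small agents, and that of the large agents, at each node. It does not affect the large agents at the trading nodes or at the root, nor agent $g$ at node $g$. Moreover $\sum_s|P_{is}|=O(W\varepsilon)$, with a constant that depends only on $\kappa$. All weights and base shares are at least a constant times $1/n$. So, for small $\varepsilon_0$, each share changes by an arbitrarily small fraction of itself. For rational input, all numbers have polynomial size.

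Let $\mathcal V=\{m\in\mathbb R^I_{++}:|m|=1,\ \|m-\bar m\|_1\le2\eta\}$. For $m\in\mathcal V$ and small agents $g$, put

$$
\xi_g=m_g-\frac\mu n,\qquad X=\sum_g\xi_g,\qquad \psi_g=\frac{(-\xi_g)^+}{1-\mu/n}.
$$

**Claim 1** *Let $m\in\mathcal V$. At a trading node, the sellers are floored, the pivot and the small agents are free, and the buyers are not floored. The price is the solution of*

$$
C\phi+\sum_{i\text{ buyer}}r_i=m_o+\mu+X,\qquad r_i:=(b\phi-m_i)^+,\tag{8}
$$

*and a buyer has $t_{is}=\kappa\phi-r_i$. At node $g$, all agents other than $g$ are free, $\phi_g=1+\psi_g$, and $t_{gg}=m_g-w_{gg}\phi_g+\psi_g$. This holds in both economies, and passing to the final one adds $P_i$ to $F_i$.*

The solution of (8) is $\rho$ at $\bar m$, and it stays within $2\eta/C$ of $\rho$ on $\mathcal V$. Consider $m=\bar m$ and $\phi=\rho$. A seller has $m_i/\phi-w_{is}=-\kappa-\sigma/\rho$, and a buyer has $m_i/\phi-w_{is}>0$. The pivot is free by (4). A small agent is free because $m_g/\phi$ and $w_{gs}$ are both smaller than $\kappa/2$.

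These strict inequalities have margins independent of $\delta$ and of the circuit. They therefore persist on $\mathcal V$ if $\eta$ and $\varepsilon_0$ are small. Under them, (8) is equation (1) multiplied by $\phi$.

At node $g$, try $\phi=1+\psi_g$. At $\bar m$, a large agent of the base economy buys $(\kappa'+\beta-\mu)/k\in(0,3\kappa/4)$, by (5). So she is free on $\mathcal V$. The small agents other than $g$ are free as before, and $g$ is not capped. Since $w_{gg}=\kappa+\mu/n$,

$$
t_{gg}=m_g-w_{gg}\phi+(\mu\phi/n-m_g)^+=m_g-w_{gg}\phi+\psi_g .
$$

Thus $\sum_it_{ig}=1-\phi+\psi_g=0$, as required. Finally, the prices are the same in the two economies, and only shares at the root and shares of free agents were changed. This gives the last statement.

**Claim 2** *$Z\subseteq\mathcal V$.*

In the base economy, (6) makes the sum of $F_g(\bar m)$ over the small agents vanish. By symmetry and (2), $F(\bar m)=0$ there. So in the final economy $F_i(\bar m)=P_i=O(\varepsilon_0/n^2)$.

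The difference $\hat F_i(\bar m)-F_i(\bar m)$ is zero for a small agent. For a large agent it is at most $\delta$, because $\bar m_i-b\rho=\delta$ at the nodes where she buys. Now $\lambda_0w_{i0}\ge\nu/(4k)$ for a large agent, and $\lambda_0w_{g0}\ge\nu\mu/(16n)$ for a small one. For small $\delta$ and $\varepsilon_0$, Proposition 4(ii) applies.

We now compute $F$ on $\mathcal V$. At a trading node $s$, put

$$
\ell_s=\frac{m_o+\mu+X}{C},\qquad \Delta_s=\ell_s-\phi_s=\frac1C\sum_ir_i\ge0 .
$$

Let $\bar\Delta=\sum_s\lambda_sv_s\Delta_s$ and $Y=\sum_g(\Lambda\xi_g+\gamma\psi_g)$.

**Claim 3** *For a small agent $g$,*

$$
F_g=\Lambda\xi_g+\gamma\psi_g-\frac Vn+P_g,\qquad\text{where } V=\frac\omega\Lambda Y-\bar\Delta.\tag{9}
$$

Use Claim 1 in the base economy and subtract the equality $F_g(\bar m)=0$. This gives the first formula, with

$$
V=\sum_{s\text{ trading}}\lambda_sv_s(\phi_s-\rho_s)+\frac{\tau\beta}n\sum_g\psi_g .
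$$

We have $\ell_s-\rho_s=(m_o-c+X)/C$, and the average of $m_o-c$ over the pivots is $-X/k$. So the first sum equals $\omega X-\bar\Delta$. Since $\tau\beta/n=\omega\gamma/\Lambda$, the claim follows.

We record that, for every real $B$, the equation $\Lambda\xi_g+\gamma\psi_g=-B$ has exactly one solution $\xi_g$. It satisfies

$$
\psi_g=B^+/\Gamma,\qquad|\xi_g|\le|B|/\Gamma.\tag{10}
$$

**Claim 4** *For large agents $i,j$,*

$$
F_i-F_j=\varepsilon_*(m_i-m_j)+D_i-D_j-\varepsilon(O_i-O_j),\tag{11}
$$

*where $D_i\ge D_j$ whenever $m_i\ge m_j$. All the $D_i$ vanish if all the $\Delta_s$ do.*

In the base economy, the root and the gate nodes contribute $(\lambda_0+\tau)(m_i-m_j)$ to $F_i-F_j$. At a trading node, $t_{is}$ equals

$$
(m_i-w_o\ell_s)+w_o\Delta_s,\qquad -\kappa\ell_s+\kappa\Delta_s,\qquad \kappa\ell_s-(\kappa\Delta_s+r_i)
$$

for the pivot, a seller and a buyer, respectively. Let $D_i$ be the weighted sum of the terms in $\Delta_s$ and $r_i$. By symmetry, the other terms of a given type contribute

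$$
\frac\theta k\Big(1-\frac{w_o}C-\frac{(u-l)\kappa}{(k-1)C}\Big)(m_i-m_j).
$$

Summed over the types, this is $-\nu(m_i-m_j)$. Since $\lambda_0+\tau-\nu=\varepsilon_*$, we get (11).

Next we derive two monotonicity properties from (8). Raising $m_o$, with $X$ fixed, raises $\phi$, hence every $r_i$, hence $\Delta$. Lowering $m_j$ for a buyer $j$ lowers $\phi$. It therefore raises $\Delta$ and lowers the other $r_i$, so it raises $r_j$. The wealth of a seller does not enter (8).

Let $m_i\ge m_j$. A node where both agents sell contributes $0$ to $D_i-D_j$. A node where both buy contributes a positive multiple of $r_j-r_i\ge0$. The remaining nodes come in pairs of equal weight, which differ by exchanging the roles of $i$ and $j$. In one node of each pair, the roles of $(i,j)$ are (pivot, seller), (pivot, buyer) or (seller, buyer). Per unit of weight, this node contributes

$$
(w_o-\kappa)\Delta,\qquad (w_o+\kappa)\Delta+r_j,\qquad\text{or}\qquad 2\kappa\Delta+r_j .
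$$

Each of these is a function $G(m_i,m_j)$ that is nondecreasing in its first argument and nonincreasing in its second. The other node of the pair contributes $-G(m_j,m_i)$. The sum is nonnegative, which proves the claim.

**Claim 5** *If $X\le0$ and $|m_i-m_j|\le\varepsilon$ for all large $i,j$, then all $\Delta_s$ vanish and $\tilde y_j=(m_j-m_k)/\varepsilon$.*

The average wealth of the large agents is $c-X/k$. So $m_i\ge c-\varepsilon$ and $m_o+\mu+X\le c+\mu+\varepsilon$. As $2\varepsilon\le\delta$, we get $b\ell_s\le c-\delta+\varepsilon\le m_i$. Hence $\ell_s$ solves (8), and $A_j=m_j+\mu+X$.

**Claim 6** *Each $m\in Z$ is mapped to a fixed point of $f$, and is determined by it.*

Summing (9) over $g$ gives $(1-\omega/\Lambda)Y+\bar\Delta=0$. Thus $Y\le0$, and so $X\le0$. By (9) and (10), $\psi_g=(P_g-V/n)^+/\Gamma$. Since $P_{g''_j}=P_{g'_j}-\Gamma\varepsilon_*$, it follows that

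$$
O_j=\psi_{g'_j}-\psi_{g''_j}\in[0,\varepsilon_*],
$$

whatever the value of $V$. If $m_i\ge m_j$, Claim 4 now gives $\varepsilon_*(m_i-m_j)\le\varepsilon\varepsilon_*$. So Claim 5 applies. We obtain $\bar\Delta=Y=V=0$ and $\tilde y=y$, where $y_j=(m_j-m_k)/\varepsilon$.

Therefore $\psi_g=P_g^+/\Gamma$. By (7) and induction on $r$, the numbers $\tilde a_r$ are the values $a_r$ that the circuit computes from $y$. Hence $O_j=\varepsilon_*f_j(y)$, and (11) for the pair $(j,k)$ reads $y_j=f_j(y)$.

Finally, $y$ determines the numbers $P_g$, hence the $\xi_g$. Together with $|m|=1$, it then determines $m$.

**Claim 7** *Each fixed point $y$ of $f$ is attained.*

Let $a$ be the values of the circuit at $y$. Let $P^\circ_g$ be the numbers obtained by substituting $(y,a)$ for $(\tilde y,\tilde a)$ in $P_g$. Define $\xi_g$ by $\Lambda\xi_g+\gamma\psi_g=-P^\circ_g$. Define the wealth of the large agents by $m_j-m_k=\varepsilon y_j$ and $|m|=1$.

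Since $y\in[0,1]^d$, one has $a_r\le W^r$. As $W\varepsilon\le1$, (10) gives $\sum_g|\xi_g|\le4n\varepsilon\le4\varepsilon_0/n$. So $m\in\mathcal V$.

Since $\sum_gP^\circ_g=0$, we have $Y=0$ and $X\le0$. Claim 5 gives $\tilde y=y$ and $V=0$, and (10) gives $\tilde a=a$ and $O_j=\varepsilon_*f_j(y)=\varepsilon_*y_j$. So $P_g=P^\circ_g$, and $F_g=0$ for all small agents. By (11) the $F_i$ of the large agents are equal, and by (2) they vanish. □

**Corollary 1.** *Let $\kappa<1/2$. Every nonempty compact polyhedron of $\mathbb R^{k-1}$ is piecewise linearly homeomorphic to the equilibrium set of an economy satisfying Assumptions L with this $\kappa$.*

*Proof.* We adapt a classical device for prescribing fixed points [15]. After scaling, the polyhedron lies in $[0,1]^d$ and has the form $\bigcup_r\{y:B_{r1}(y)\le0,\dots,B_{rq}(y)\le0\}$, with affine functions $B_{rj}$. It is the zero set of $\pi(y)=\min_r\sum_jB_{rj}(y)^+$.

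Choose a point $y^0$ in it, and let $f_j(y)$ be the median of $y_j-\pi(y)$, $y^0_j$ and $y_j+\pi(y)$. Then $f$ maps the cube into itself. It fixes $y$ if and only if $\pi(y)=0$ or $y=y^0$. Apply Theorem 4. □

**Remark 1.** With $T=1$, the discount factor in Theorem 4 is $(1+\tau)/\lambda_0$, which may exceed one. This can be avoided with a longer horizon, depending only on $\kappa$. Reveal all information at date 1, repeat each node at the dates $1,\dots,T$, and use decreasing discount factors, smaller than one, whose sum is $(1+\tau)/\lambda_0$. The set $Z$ does not change.

**Remark 2.** In [12] utilities are required to be $C^1$ on the closed orthant. Replace $\log x$ by $\log(x+\iota)$, subtract $\iota$ from all endowments, and keep the bounds $R_s$. This amounts to imposing $x\ge\iota$ in our economy. Feasible allocations that every agent weakly prefers to her endowment are bounded away from zero, independently of $\iota$. So for small $\iota>0$ this restriction is slack at every equilibrium of either economy, and by concavity the equilibria correspond. Hence Corollary 1 also holds within the assumptions of [12].

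## 6 Computation procedure

We fix rational $\alpha$ and $K$. The input is a list of rational weights and endowments satisfying (L.3), and the output is an exact equilibrium.

**Theorem 5.** *If $\kappa<1/3$, the problem is PPAD-complete. It is hard already for $T=1$ and constant aggregate endowment.*

*Proof.* Here $d=k-1\ge2$, so hardness follows from Theorems 1 and 4.

For membership, treat $m\in[\zeta,1]^I$ and $\phi_s\in[\zeta,\,2/\min_iw_{is}]$, $s\in\mathcal S$, as independent variables. Let $t_{is}$ be the median of $-\kappa\phi_s$, $m_i-w_{is}\phi_s$ and $\kappa\phi_s$, and put $G_i=\lambda_0(m_i-w_{i0})+\sum_s\lambda_st_{is}$. Consider the map that sends $(m,\phi)$ to the projection on this box of the point with coordinates $m_i-G_i$ and $\phi_s+\sum_it_{is}$. After rescaling, it is a map as in Theorem 1.

The sum $\sum_it_{is}$ is positive at the lower end of the range of $\phi_s$ and negative at the upper end. So it vanishes at a fixed point. Also $G_i<0$ when $m_i=\zeta$, so $G_i\le0$ for all $i$ at a fixed point. Then $\lambda_0(|m|-1)=\sum_iG_i\le0$, and thus every $m_i<1$. Hence $G=0$, $|m|=1$ and $m\in Z$. □

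**Theorem 6.** *If $\kappa\ge1/3$, the problem is solvable in polynomial time.*

For $k=0$ the solution is $m^*$. The two phases below prove the theorem for $k\in\{1,2\}$. The degree of the polynomial is large, and we make no attempt to reduce it.

We first explain why bisection gives exact answers. Each system below is described by polynomially many linear expressions, maxima and minima. Fixing the branch of each maximum and minimum gives a polyhedron of polynomial size. So a unique solution is rational of polynomial size, and continued fractions recover it from a sufficiently accurate approximation.

For the same reason, the zeros of each function that we bisect form finitely many closed intervals, possibly points, whose endpoints have denominators at most some $D$ of polynomial size. Bisection either meets a zero or produces an interval shorter than $D^{-2}$, with values of opposite signs at its ends. This interval contains one of those endpoints, which is its only rational with denominator at most $D$.

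### Procedure: Phase 1

Fix $J\subseteq\mathcal I$ with $1\le|J|\le k$. Define $\phi^J$ and $F^J$ as before, but with no limit on the purchases of the agents outside $J$. Proposition 1(i) and (2) hold with the same proofs. Moreover, $F^J(m)=F(m)$ whenever $\operatorname{cap}(m)\subseteq J$.

For $g\notin J$, let $\Phi_g(m)$ be the solution $\xi$ of

$$
\lambda_0(\xi-w_{g0}|m|)+\sum_{s\in\mathcal S}\lambda_s\max\{\xi-w_{gs}\phi^J_s(m),\,-\kappa\phi^J_s(m)\}=0 .
$$

Then $F^J_g(m)$ has the sign of $m_g-\Phi_g(m)$. The function $\Phi_g$ is continuous, positively homogeneous and strictly increasing in every coordinate, and $\Phi_g(m)\ge\zeta|m|$. A *response* to $y\in\mathbb R^J_{++}$ is a vector $m$ with $m_J=y$ and $m_g=\Phi_g(m)$ for all $g\notin J$.

**Proposition 5.** *Each $y$ has a unique response $\Psi^J(y)$. It is continuous in $y$, and its coordinates outside $J$ lie in $[\zeta|y|,|y|/\zeta]$. If $y$ and $y'$ are not proportional, then*

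$$
\frac{\Psi^J_g(y)}{\Psi^J_g(y')}<\max_{j\in J}\frac{y_j}{y'_j}\qquad\forall g\notin J.\tag{12}
$$

*For rational $y$, the response is computable in polynomial time.*

*Proof.* Suppose that $m_J=y$ and $m_g\le\Phi_g(m)$ for all $g\notin J$. Then $F^J_j(m)\ge0$ for some $j\in J$, and (2) gives $|m|\le|y|/\zeta$. The iterates of $\Phi$ starting from $m_g=\zeta|y|$ increase and have this property. So they converge to a response.

Let $m,m'$ be responses to $y,y'$, and let $t=\max_im_i/m'_i$. Either $m=tm'$, or $m_g=\Phi_g(m)<\Phi_g(tm')=tm'_g$ for all $g\notin J$. In both cases $t=\max_Jy_j/y'_j$. This gives uniqueness, continuity and (12).

To compute the response, we guess the set $\mathcal K$ of its $8k$ richest agents outside $J$, or take all of them if there are fewer. Call the other agents outside $J$ *minor*. We also guess a number $t=2^r\zeta|y|\le|y|/\zeta$ such that the poorest agent of $\mathcal K$ has wealth in $[t,2t]$. There are polynomially many guesses, and each outcome can be tested.

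Put $B_g=[t,|y|/\zeta]$ for $g\in\mathcal K$, and $B_g=[\zeta|y|,2t]$ for minor $g$. For $A\subseteq\mathcal K$ and prescribed values $m_g\in B_g$, $g\in A$, consider the system

$$
\Pi(A):\qquad m_J=y,\qquad m_g=\operatorname{proj}_{B_g}\Phi_g(m)\quad\forall g\notin J\cup A .
$$

It has a solution by Brouwer's theorem. By strict monotonicity and homogeneity, $\Phi$ strictly reduces the distance $\max_i|\log(m_i/m'_i)|$ between distinct vectors that agree on $J$. So the solution is unique, and it depends continuously on $m_A$. For the right guess, the solution of $\Pi(\emptyset)$ is the response.

If $g\in\mathcal K\setminus A$, we solve $\Pi(A)$ by bisection on $m_g\in B_g$. At each step we solve $\Pi(A\cup\{g\})$ and read the sign of $m_g-\operatorname{proj}_{B_g}\Phi_g(m)$. The depth of this recursion is at most $8k$.

It remains to solve $\Pi(\mathcal K)$ when there are minor agents. We introduce a parameter $Q\in[0,2tI]$ that stands for their total wealth. In the definition of $\Phi$, replace $|m|$ by $|y|+|m_{\mathcal K}|+Q$. Replace $\phi^J_s$ by $1/\theta$, where $\theta>0$ solves

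$$
\sum_i[\theta m_i-w_{is}]_i+\theta\Big(Q-\sum_{g\text{ minor}}m_g\Big)=0.\tag{13}
$$

Here $[\cdot]_i$ is the projection on $[-\kappa,\kappa]$ for $i\in J$, and on $[-\kappa,\infty)$ otherwise.

Outside $J$, a term of the first sum can be truncated only if $w_{is}>\kappa$, which holds for at most $k$ agents. Hence the left side of (13), which is negative at $\theta=0$, has slope at least $7kt-2kt\ge4kt$ in $\theta$. Its derivative with respect to $\log m_g$, for minor $g$, is $-\theta m_g$ if the term of $g$ is truncated and $0$ otherwise. The absolute values of these derivatives sum to at most $2kt\theta$.

Therefore $\log\theta$ is $\frac12$-Lipschitz, for the maximum norm, in the logarithms of the minor coordinates. Also, $\log\Phi_g$ is $1$-Lipschitz in the logarithms of the prices. So, for fixed $Q$, the modified equations of the minor agents define a $\frac12$-contraction. Its fixed point $(m_g(Q))_g$ is continuous in $Q$, and is found by iteration and rounding.

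The function $Q-\sum_gm_g(Q)$ changes sign on $[0,2tI]$. At a zero, the modified prices are the true ones, so $\Pi(\mathcal K)$ is solved. One more bisection finds this zero. Since the total depth is constant, the running time is polynomial. □

### Procedure: Phase 2

First compute $\Psi^{\{i\}}(1)$ for every agent $i$, and test whether $F$ vanishes there. This finds every equilibrium with at most one capped agent, and so it settles the case $k=1$.

Let $k=2$, and suppose that these tests fail. By Proposition 1(ii), every equilibrium then has two agents who are strictly richer than all the others. For each pair $J=\{i,j\}$, put

$$
m^J(r)=\Psi^J(r,1),\qquad u_J(r)=\frac{\max_{g\notin J}m^J_g(r)}{\min\{r,1\}} .
$$

By (12), $u_J$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. It exceeds $1$ at $\zeta$ and at $1/\zeta$. So the set $\{u_J<1\}$ is either empty or an interval $(r_-,r_+)$ containing $1$, whose endpoints we find by bisection.

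On $[r_-,r_+]$ one has $\operatorname{cap}(m^J(r))\subseteq J$, by Proposition 1(ii). Hence

$$
F(m^J(r))=\chi_J(r)\,(\mathbf 1_i-\mathbf 1_j)
$$

for a continuous function $\chi_J$, where $\mathbf 1_i$ is the $i$-th unit vector. If $\chi_J(r_-)\chi_J(r_+)\le0$ for some pair, a last bisection gives a zero of $F$, and so an equilibrium.

**Correctness.** We show that such a pair exists. Suppose not. For each pair with a nonempty interval, let $\varsigma_J\in\{-1,1\}$ be the common sign of $\chi_J$ at the two endpoints. For the other pairs, put $\varsigma_J=0$. Define

$$
G_J(m)=\Big(\min_{J}m-\max_{\mathcal I\setminus J}m\Big)^+,\qquad
\tilde F=F+A\sum_{J=\{i,j\}}\varsigma_JG_J\,(\mathbf 1_i-\mathbf 1_j),\qquad A>0 .
$$

The function $\varsigma_J\chi_J$ is positive near $r_\pm$, and $G_J(m^J(r))$ is positive between them. So, for large $A$,

$$
\varsigma_J\chi_J(r)+A\,G_J(m^J(r))>0\qquad\forall r\in(r_-,r_+).\tag{14}
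$$

In $\Sigma$, an agent with wealth $\zeta$ is a poorest one, so she belongs to no pair with $G_J>0$. Hence Proposition 3 applies to $\tilde F$ and gives a zero $m$.

If all the $G_J(m)$ vanish, then $m$ is an equilibrium without two strictly richest agents, which was excluded. Otherwise $G_J(m)>0$ for exactly one pair $J$. Then $\operatorname{cap}(m)\subseteq J$, and $F_g(m)=0$ for $g\notin J$. So $m$ is proportional to $m^J(r)$ for some $r\in(r_-,r_+)$. By homogeneity, $\tilde F_i(m)=0$ contradicts (14). This completes the proof of Theorem 6. □
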